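\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bd}{\mathbf{d}}
\newtheorem{mythe}{Theorem}
\newtheorem{mypro}{Proposition}

\begin{document}

\title{Equilibrium in Network Resource Sharing Games without a Fixed-Point Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a direct proof that the network resource sharing game of Hailu, Freij-Hollanti, Dowhuszko and Tirkkonen has a pure Nash equilibrium: when all players bid the default pattern, no single player can change the outcome. The proof holds for any number of players, feasible default, utilities and tie-breaking rule. We also show that the sequential game reaches its limit in one round if the players repeat their bids, as greedy players with continuous, strictly concave utilities do. The limit is an equilibrium outcome of the game that has this limit as its default. An example shows that it need not be an equilibrium outcome of the initial game.
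\end{abstract}

\section{Introduction}

Operators who share spectrum are competitors, so a sharing protocol has to be analyzed as a strategic game. A first question about such a game is whether it has a Nash equilibrium (NE) in pure strategies.

In~\cite{Hailu2014,Singh2015}, one-shot protocols were studied in which operators exchange equal favors, and conflicting proposals are resolved by taking the smallest departure from a fallback state. In~\cite{Hailu2016}, Hailu, Freij-Hollanti, Dowhuszko and Tirkkonen extended this mechanism so that all subsets of $N$ players negotiate at once. Their main theorem states that the resulting game has a pure NE~\cite[Thm.~2]{Hailu2016}. Their argument derives an existence criterion from Kakutani's fixed-point theorem, calls for an upper semicontinuous way of breaking ties, and describes the best-response sets case by case in order to show that they are convex. They also address the convergence of repeated greedy play, through a chain of polytopes of decreasing dimension~\cite[Thm.~3]{Hailu2016}.

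Games in which every change needs consent have a longer history in economics. In Myerson's link-announcement game~\cite{Myerson1991}, it is well known that announcing no links is always an NE, because nobody can form a link alone; see~\cite{Jackson2005,Calvo2009}. In~\cite[Sec.~4]{Finster2026}, the same reasoning gives a no-trade equilibrium in trading networks. Stability against joint deviations, which is a different question, was studied in~\cite{Castera2026} for weighted coalitions with budget constraints.

In this paper we prove the main theorem of~\cite{Hailu2016} with this classical consent argument. The idea is not ours, although we have not seen it applied to this game. The one additional point is that a player's private resource is subject to nobody else's consent, but is fixed by reciprocity once the shared resources are fixed. The proof takes a few lines and exhibits the equilibrium. It uses no fixed-point theorem, no description of best responses and no assumption on the utilities.

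We then show that the sequential game stops moving after one round whenever the bids are repeated, which covers greedy play with continuous, strictly concave utilities. In~\cite[Lemma~2]{Hailu2016}, convergence in one round was stated only for $N=2$. The alternative single-dimensional protocol of~\cite[Alg.~2]{Hailu2016} is not considered here.

Sections~\ref{sec:model} and~\ref{sec:game} recall the model and the game. Section~\ref{sec:exist} contains the whole existence proof, and Section~\ref{sec:seq} treats sequential play. Section~\ref{sec:example} gives an example that marks the limits of both results, and Section~\ref{sec:con} concludes. The two appendices contain supplements on which neither theorem depends.

\section{System model}
\label{sec:model}

The model is that of~\cite{Hailu2016}. The players $\Nn=\{1,\dots,N\}$ divide one unit of a resource. Let $\Pp$ be the family of nonempty subsets of $\Nn$, and let $\Pp_n=\{S\in\Pp : n\in S\}$. A \emph{pattern} is a nonnegative vector $\bb=(b_S)_{S\in\Pp}$, where $b_S$ is the amount used jointly by the members of $S$. The coordinate $b_\emptyset$ is zero in~\cite{Hailu2016}, and we omit it.

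Player $n$ has utility $g_n(\bb)$. In~\cite{Hailu2016}, $g_n$ depends only on her own coordinates $(b_S)_{S\in\Pp_n}$, is strictly concave and differentiable in them, and favors resources that are shared with fewer players. We assume none of this except where stated.

\section{Formulation of the $N$-person game}
\label{sec:game}

\subsection{Instantaneous reciprocity}
A pattern is \emph{feasible} if
\begin{equation}
\sum_{S\in\Pp_n}\frac{b_S}{|S|}=\frac1N \qquad\text{for every } n\in\Nn .
\label{eq:rec}
\end{equation}
Summing over $n$ shows that the coordinates of a feasible pattern add up to one. The feasible patterns form a compact convex set $\Ff$. Negotiation starts from a \emph{default} $\bb^0\in\Ff$. Examples are mutual renting, where $b^0_{\{n\}}=1/N$ for all $n$, and the resource pool, where $b^0_{\Nn}=1$.

\subsection{Strategy space}
A \emph{bid} of player $n$ is a nonnegative vector $\ba_n=(a_{nS})_{S\in\Pp_n}$ with $\sum_{S\in\Pp_n}a_{nS}/|S|=1/N$. Her set of bids is denoted by $\Aa_n$. By~\eqref{eq:rec}, the restriction of any $\bb\in\Ff$ to $\Pp_n$ belongs to $\Aa_n$. If she submits this restriction, we say that she \emph{bids $\bb$}.

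\subsection{The resolution rule}
Write $[s,t]$ for the closed interval with endpoints $s$ and $t$, in either order. Given bids $\ba=(\ba_1,\dots,\ba_N)$, call $\bb\in\Ff$ \emph{admissible} if
\begin{equation}
b_S\in[\,b^0_S,\,a_{nS}\,] \qquad\text{for all } S\in\Pp \text{ and all } n\in S .
\label{eq:adm}
\end{equation}
The \emph{outcome} $\Upsilon(\ba)$ is an admissible pattern that maximizes
\begin{equation}
\|\bb-\bb^0\|_1=\sum_{S\in\Pp}|b_S-b^0_S| .
\label{eq:rule}
\end{equation}
A maximizer exists, because the admissible set is compact and contains $\bb^0$. Ties may be broken in any way.

The payoff of player $n$ is $g_n(\Upsilon(\ba))$, and we denote the resulting game by $\Gamma(\bb^0)$. A profile of bids is a pure NE if no player can increase her payoff by changing only her own bid.

\section{Existence of an equilibrium point}
\label{sec:exist}

\begin{mythe}
\label{thm:ne}
For every $\bb^0\in\Ff$, all utilities $g_1,\dots,g_N$ and every tie-breaking rule, the profile in which all players bid $\bb^0$ is a pure NE of $\Gamma(\bb^0)$, with outcome $\bb^0$.
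\end{mythe}

\begin{IEEEproof}
Let player $n$ make any bid while all the others bid $\bb^0$, and let $\bb$ be the outcome. Every nonempty set $S\neq\{n\}$ contains a player other than $n$, whose constraint~\eqref{eq:adm} forces $b_S=b^0_S$. The coordinates of $\bb$ and of $\bb^0$ both add up to one, so $b_{\{n\}}=b^0_{\{n\}}$ as well. Hence the outcome is $\bb^0$ whatever $n$ bids, and she cannot gain by deviating.
\end{IEEEproof}

Theorem~\ref{thm:ne} contains \cite[Thm.~2]{Hailu2016}. It also closes a gap, because the existence criterion used there is false as stated; see Appendix~A.

No favors are exchanged in this equilibrium. A general existence theorem cannot promise any, since the default may be the only equilibrium outcome, as in Section~\ref{sec:example}. Appendix~B gives a sufficient condition for an equilibrium in which favors are exchanged.

\section{The sequential $N$-person game}
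\label{sec:seq}

In the sequential game~\cite[Alg.~1]{Hailu2016}, each outcome becomes the next default. Thus round $k\geq1$ is the game $\Gamma(\bb^{k-1})$, and its outcome is $\bb^k$.

Suppose that $g_n$ is a continuous, strictly concave function of the coordinates in $\Pp_n$. It then has a unique maximizer on the compact convex set $\Aa_n$, called the \emph{greedy bid}. Neither $g_n$ nor $\Aa_n$ depends on the default, so a greedy player makes the same bid in every round. It was noted in~\cite{Hailu2016} that the admissible sets are then nested. We add the observation that the distances moved in successive rounds add up.

\begin{mythe}
\label{thm:seq}
Let $\bb^0\in\Ff$, and suppose that each player makes the same bid in every round. Then, for every tie-breaking rule, $\bb^k=\bb^1$ for all $k\geq1$. The limit $\bb^1$ is the outcome of a pure NE of the limiting game $\Gamma(\bb^1)$.
\end{mythe}

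\begin{IEEEproof}
Whenever $n\in S$, we have $b^1_S\in[b^0_S,a_{nS}]$ and $b^2_S\in[b^1_S,a_{nS}]$, so the sequence $b^0_S,\,b^1_S,\,b^2_S,\,a_{nS}$ is monotone. Therefore $\bb^2$ was already admissible in the first round, and
\[
\|\bb^2-\bb^0\|_1=\|\bb^2-\bb^1\|_1+\|\bb^1-\bb^0\|_1 .
\]
Since $\bb^1$ maximizes~\eqref{eq:rule}, it follows that $\bb^2=\bb^1$. The same argument applies to any two consecutive rounds. The last assertion is Theorem~\ref{thm:ne} with default $\bb^1$.
\end{IEEEproof}

Theorem~\ref{thm:seq} contains \cite[Thm.~3]{Hailu2016}. The abstract of~\cite{Hailu2016} describes that result as convergence to an NE. This is true in the sense just stated, where the equilibrium consists of all players bidding $\bb^1$. The sense is a weak one, because every feasible pattern has the same property. The next section shows that two stronger readings are false.

\section{A three-player example}
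\label{sec:example}

Take $N=3$ and the mutual renting default. Describe a feasible pattern by
\[
(x,y,z,w)=12\,\big(b_{\{1,2\}},\,b_{\{1,3\}},\,b_{\{2,3\}},\,b_{\{1,2,3\}}\big),
\]
so that $\bb^0$ is the origin. The private resources are determined by~\eqref{eq:rec}. For $w=0$, they are $(8-x-y)/24$, $(8-x-z)/24$ and $(8-y-z)/24$. Let
\begin{align*}
g_1&=-(x+y-2)^2-(y-1)^2-w^2,\\
g_2&=-(x-z)^2-(z-2)^2-w^2,\\
g_3&=-y^2-z^2-w^2 .
\end{align*}
Each $g_n$ depends only on the coordinates of player $n$, and is smooth and strictly concave on $\Aa_n$.\footnote{One may add $M(1+\rho_n)-\rho_n^2$ to $g_n$, where $\rho_n=\sum_{S\in\Pp_n}b_S/|S|$. This term is constant on $\Ff$ and on $\Aa_n$, so it changes neither the equilibria nor the greedy bids. For large $M$, the new utility is positive, increasing and strictly concave on the whole cube $[0,1]^{\Pp_n}$, and has larger marginal value on smaller sets $S$.}

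The greedy bids are $(x,y,w)=(1,1,0)$ for player~1, $(x,z,w)=(2,2,0)$ for player~2, and $(y,z,w)=(0,0,0)$ for player~3. The admissible patterns in the first round are $(x,0,0,0)$ with $0\leq x\leq1$. Hence the greedy limit $\bb^1$ is $(1,0,0,0)$.

\emph{The default is the only pure NE outcome of $\Gamma(\bb^0)$.} A player who bids $\bb^0$ freezes her own coordinates, so in an NE she receives at least $g_n(\bb^0)$. For player~3, this forces $y=z=w=0$. For player~2, it then gives $-x^2-4\geq-4$, so $x=0$. In particular, the greedy limit is not an equilibrium outcome of the initial game.

\emph{The greedy bids are not an NE of $\Gamma(\bb^1)$.} By Theorem~\ref{thm:seq}, they produce $\bb^1$, where $g_1=-2$. If player~1 instead bids $(x,y,w)=(2,0,0)$, the admissible patterns are $(x,0,0,0)$ with $1\leq x\leq2$. The outcome then has $x=2$, and her payoff rises to $-1$.

\section{Conclusion}
\label{sec:con}

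The resource sharing game of~\cite{Hailu2016} has a pure NE because no player can move the default alone. With repeated bids, the sequential game converges in one round, because any further move was already available in the first. Neither fact depends on the utilities. They do matter for the quality of an equilibrium, and the selection of efficient equilibria is a separate problem that we have not addressed.

\section*{Appendix A: The earlier existence criterion}

In \cite[Lemma~1]{Hailu2016}, it is asserted that a game has a pure NE if its joint strategy space is compact and convex, its payoffs are upper semicontinuous, and its best-response sets are convex. These conditions do not ensure the closed graph that Kakutani's theorem requires.

For a counterexample, let two players choose $s\in[0,1]$ and $t\in[0,1]$, respectively. The first receives $s$ if $t<1/2$, and $2-s$ if $t\geq1/2$. This payoff is upper semicontinuous, because $2-s\geq s$. The second receives $-|s-t|$. All best responses are unique: the second player chooses $t=s$, while the first chooses $s=1$ if $t<1/2$, and $s=0$ if $t\geq1/2$. No pair $(s,t)$ meets both requirements.

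\section*{Appendix B: Equilibria with an exchange of favors}

Combining the consent argument with the minimum rule of~\cite{Hailu2014,Singh2015} gives an improving equilibrium whenever one subset can gain by changing its joint share.

\begin{mypro}
Let each $g_n$ be a continuous concave function of the coordinates in $\Pp_n$, and let $|S|\geq2$. Suppose that $\bd\in\Ff$ agrees with $\bb^0$ on every non-singleton set other than $S$, and that $g_n(\bd)>g_n(\bb^0)$ for all $n\in S$. Then $\Gamma(\bb^0)$ has a pure NE whose outcome is strictly better than $\bb^0$ for the members of $S$, and equally good for the other players.
\end{mypro}

\begin{IEEEproof}
Put $\bb(t)=\bb^0+t(\bd-\bb^0)$ for $0\leq t\leq1$. By~\eqref{eq:rec}, each player's private resource is determined by her shared ones. Hence the coordinates, and the utility, of a player outside $S$ are constant along this segment.

For $n\in S$, let $t_n$ maximize $g_n(\bb(t))$ on $[0,1]$, and let $\tau=\min_{n\in S}t_n$. The hypothesis gives $\tau>0$. By concavity, for each $n\in S$ the function $g_n(\bb(t))$ is nondecreasing on $[0,\tau]$, and
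\[
g_n(\bb(\tau))\geq(1-\tau)g_n(\bb^0)+\tau g_n(\bd)>g_n(\bb^0).
\]

Let all players bid $\bb(\tau)$. The admissible patterns are exactly the $\bb(t)$ with $0\leq t\leq\tau$, so the outcome is $\bb(\tau)$. If one player deviates, every non-singleton set still contains a player who bids $\bb(\tau)$. By~\eqref{eq:adm} and~\eqref{eq:rec}, the outcome is then again some $\bb(t)$ with $0\leq t\leq\tau$, so the deviator does not gain.
\end{IEEEproof}

\begin{thebibliography}{9}

\bibitem{Hailu2014}
S.~Hailu, A.~A. Dowhuszko, O.~Tirkkonen, and L.~Wei, ``One-shot games for spectrum sharing among co-located radio access networks,'' in \emph{Proc. IEEE ICCS}, Nov. 2014, pp.~61--66.

\bibitem{Singh2015}
B.~Singh, S.~Hailu, K.~Koufos, A.~A. Dowhuszko, O.~Tirkkonen, R.~J\"antti, and R.~Berry, ``Coordination protocol for inter-operator spectrum sharing in co-primary 5G small cell networks,'' \emph{IEEE Commun. Mag.}, 2015, doi:10.1109/MCOM.2015.7158263.

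\bibitem{Hailu2016}
S.~Hailu, R.~Freij-Hollanti, A.~A. Dowhuszko, and O.~Tirkkonen, ``Network resource sharing games with instantaneous reciprocity,'' arXiv:1605.09194, May 2016.

\bibitem{Myerson1991}
R.~B. Myerson, \emph{Game Theory: Analysis of Conflict}. Harvard University Press, 1991.

\bibitem{Jackson2005}
M.~O. Jackson, ``A survey of models of network formation: Stability and efficiency,'' in \emph{Group Formation in Economics: Networks, Clubs, and Coalitions}, G.~Demange and M.~Wooders, Eds. Cambridge University Press, 2005, ch.~1.

\bibitem{Calvo2009}
A.~Calv\'o-Armengol and R.~\.{I}lk{\i}l{\i}\c{c}, ``Pairwise-stability and Nash equilibria in network formation,'' \emph{Int. J. Game Theory}, vol.~38, no.~1, pp.~51--79, 2009.

\bibitem{Finster2026}
S.~Finster, P.~W. Goldberg, E.~Lock, and M.~Tullii, ``Decentralized dynamics in trading networks,'' arXiv:2602.20868, Feb. 2026.

\bibitem{Castera2026}
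R.~Castera, J.~Fixary, and R.~Laraki, ``A unified framework for weighted hypergraphic networks and fractional matching,'' arXiv:2602.18779, Feb. 2026.

\end{thebibliography}

\end{document}
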